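\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}^{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\bn}[1]{\|#1\|_{\square}}

\title{Deep Stable neural networks: a short proof of the large-width limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Favaro, Fortini and Peluchetti showed that a deep neural network with symmetric Stable weights and a sub-linear activation function converges to a Stable process when all its layers grow wide together. The known proofs follow the de Finetti measures of the units from layer to layer. We prove the theorem in full, in about a page, by three applications of Jensen's inequality. Two of them squeeze the joint characteristic function of a layer between expressions that involve only a fixed number of units of the preceding layer, and the third carries a moment bound to the next layer. No convergence of random measures, central limit theorem or law of large numbers is invoked. A separate argument, under the assumptions of the same authors' sup-norm estimates, replaces their depth-dependent rate by $n^{-1/2}$ at every depth.
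\end{abstract}

\section{Introduction}

A wide neural network (NN) with independent Gaussian weights is close in distribution to a Gaussian stochastic process (SP). For one hidden layer this follows from the central limit theorem \citep{Neal}, and the argument can be iterated when the layers grow one after the other \citep{Lee}, which is the ``sequential growth'' setting. The ``joint growth'' setting, where all layers grow at once, is harder because the units being summed are dependent. It was treated by \citet{Mat} with a central limit theorem for exchangeable arrays, and by \citet{Bra} and \citet{Han} with characteristic functions.

Stable weights were proposed by \citet{Neal} and studied for shallow NNs by \citet{Der}. The limit of deep Stable NNs under ``joint growth'' is the main theorem of \citet{FFP}, which has a preliminary version in \citet{FFP20}. Their proof is an induction on three almost sure statements about the random conditional law of a unit. It conditions two layers back, expands the $n$-th power of a random integral and estimates the remainder. It then uses a theorem of Blackwell and Dubins, a pathwise uniform integrability argument, and a separate Cram\'er--Wold argument for several units. \citet{Jung} extended the result to weights in a Stable domain of attraction. They also expand a power of a random integral, and they pass to the limit through the convergence of de Finetti measures, almost surely convergent subsequences and Skorokhod's representation. The alternative proof of \citet{Bor} rests on the generalized central limit theorem and covers only ``sequential growth''. Hanin's Gaussian argument bounds the variance of averages over a layer, and with Stable weights that variance can be infinite.

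\subsection{Our contributions}

We give a short proof of the theorem of \citet{FFP}. Let $\St(\alpha,\sigma)$ be the law on $\R$ with characteristic function $\exp\{-\sigma^\alpha|t|^\alpha\}$. For a finite symmetric measure $\Gamma$ on the unit sphere of $\R^k$, let $\St_k(\alpha,\Gamma)$ be the law with characteristic function $\exp\{-\int|\mathbf{s}\bt|^\alpha\Gamma(\dd\mathbf{s})\}$. Points of $\R^k$ are rows, the arguments $\bt$ are columns, $\one=(1,\dots,1)$, and $\phi\circ f$ is the vector obtained by applying $\phi$ to each entry of $f$. Put $\zeta_v=\frac12(\delta_{v/\|v\|}+\delta_{-v/\|v\|})$ for $v\neq0$, and $\zeta_0=0$.

\begin{theorem}[Deep Stable NNs; Theorem 2 of \citealp{FFP}]\label{main}
Let $\alpha\in(0,2)$, and let $\X$ be an $I\times k$ matrix with rows $\mathbf{x}_1,\dots,\mathbf{x}_I$. Let the variables $w^{(l)}_{i,j}\sim\St(\alpha,\sigma_w)$ and $b^{(l)}_i\sim\St(\alpha,\sigma_b)$, for $i,j\geq1$ and $1\leq l\leq D$, be independent. Let $\phi:\R\to\R$ be continuous, with $|\phi(s)|\leq a+b|s|^\beta$ for some $a,b>0$ and $\beta\in(0,1)$. For $i,n\geq1$ define
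\begin{align*}
f_i^{(1)}(\X,n)&=\sum_{j=1}^I w^{(1)}_{i,j}\mathbf{x}_j+b^{(1)}_i\one,\\
f_i^{(l+1)}(\X,n)&=\frac{1}{n^{1/\alpha}}\sum_{j=1}^n w^{(l+1)}_{i,j}\bigl(\phi\circ f_j^{(l)}(\X,n)\bigr)+b^{(l+1)}_i\one .
\end{align*}
For each $l\leq D$, the law of $(f_i^{(l)}(\X,n))_{i\geq1}$ converges weakly, as $n\to\infty$, to $\bigotimes_{i\geq1}q^{(l)}$, where $q^{(l)}=\St_k(\alpha,\Gamma^{(l)})$ and
\begin{align}
\Gamma^{(1)}&=\|\sigma_b\one\|^\alpha\zeta_{\one}+\sum_{j=1}^I\|\sigma_w\mathbf{x}_j\|^\alpha\zeta_{\mathbf{x}_j},\notag\\
\Gamma^{(l+1)}&=\|\sigma_b\one\|^\alpha\zeta_{\one}+\int\|\sigma_w(\phi\circ f)\|^\alpha\zeta_{\phi\circ f}\,q^{(l)}(\dd f).\label{rec}
\end{align}
As $\X$ varies, the limits are the finite-dimensional distributions of i.i.d.\ Stable SPs indexed by the input.
\end{theorem}

The difficulty of ``joint growth'' is that weak convergence of a layer describes only a fixed number $m$ of its units, while the next layer depends on all $n$ of them. Convexity removes this difficulty. The characteristic function of the next layer is $\E e^{-A}$, where $A$ is an average of $n$ exchangeable terms. This expectation can only increase if we average just $m$ of the terms, and it can only decrease if we replace $A$ by its mean. The two bounds meet when $n$, and then $m$, tends to infinity. The induction therefore needs only the conclusion of the theorem and one moment bound, and it treats all units at once.

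Each inequality has a precedent. The monotonicity of exchangeable averages is classical \citep{MP}. The lower bound was used for Gaussian NNs by \citet{PC}, who take limits sequentially. The moment computation appears in \citet[proof of Proposition 2.1]{Soto}, and a conditional form of it in \citet{FFP}, who also use exchangeability and the conditioning behind \eqref{cf} below. Lemma \ref{squeeze} is a form of the familiar principle that asymptotic independence of exchangeable variables makes their averages deterministic \citep[Proposition 2.2]{Szn}. Our contribution is to observe that the three inequalities suffice to close the induction.

\citet{FFP} also prove sup-norm rates for bounded, strictly monotone $\phi$. In Theorem \ref{rate} we recover these with a better exponent, which does not depend on the depth or on $k$. The proof of Theorem \ref{main} does not use this result.

\subsection{Organization of the paper}

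Section \ref{sec:proof} contains the whole proof of Theorem \ref{main}. Section \ref{sec:rates} is devoted to rates, and Section \ref{sec:disc} comments on the scope of the argument.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We use L\'evy's continuity theorem and the following textbook facts. Weak convergence in $(\R^k)^{\mathbb N}$ is weak convergence of the first $d$ terms for every $d$. If real random variables converge in distribution and are bounded in $L^r$ for some $r>1$, then their means converge \citep{Bil}. If $S\sim\St(\alpha,1)$ and $0<p<\alpha$, then $\E|S|^p<\infty$ \citep[Property 1.2.16]{ST}.

Write $f_i^{(l)}(n)$ for $f_i^{(l)}(\X,n)$. Given the earlier layers, these vectors are i.i.d.\ in $i$, so they are exchangeable. Define
\[
h_{\bt}(f)=\sigma_b^\alpha|\one\bt|^\alpha+\sigma_w^\alpha|(\phi\circ f)\bt|^\alpha .
\]
This function is continuous, and $0\leq h_{\bt}(f)\leq C_{\bt}(1+\|f\|^{\alpha\beta})$. Since $\alpha\beta<\alpha$, the measures in \eqref{rec} are finite, and \eqref{rec} says that
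\begin{equation}\label{limcf}
q^{(l+1)}\text{ has characteristic function }\exp\Bigl\{-\int h_{\bt}\,\dd q^{(l)}\Bigr\}.
\end{equation}
At finite width, we condition on the first $l$ layers and integrate out the independent weights and biases of layer $l+1$. For any $\bt_1,\dots,\bt_d$ this gives
\begin{equation}\label{cf}
\E\exp\Bigl\{\mathrm{i}\sum_{i=1}^d f_i^{(l+1)}(n)\bt_i\Bigr\}
=\E\exp\Bigl\{-\frac1n\sum_{j=1}^n h\bigl(f_j^{(l)}(n)\bigr)\Bigr\},
\qquad h=\sum_{i=1}^d h_{\bt_i}.
\end{equation}
The next lemma finds the limit of the right-hand side.

\begin{lem}\label{squeeze}
For each $n$, let $Y_{n,1},\dots,Y_{n,n}$ be nonnegative and exchangeable, and let $Y_1,Y_2,\dots$ be i.i.d. Suppose that $(Y_{n,1},\dots,Y_{n,m})$ converges in distribution to $(Y_1,\dots,Y_m)$ for every $m$, and that $\E Y_{n,1}\to\E Y_1<\infty$. Then $\E\exp\{-\frac1n\sum_{j=1}^nY_{n,j}\}\to\exp\{-\E Y_1\}$.
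\end{lem}

\begin{proof}
For $m\leq n$,
\begin{equation}\label{sandwich}
\exp\{-\E Y_{n,1}\}\;\leq\;\E\exp\Bigl\{-\frac1n\sum_{j=1}^nY_{n,j}\Bigr\}\;\leq\;\E\exp\Bigl\{-\frac1m\sum_{j=1}^mY_{n,j}\Bigr\}.
\end{equation}
The first inequality is Jensen's. So is the second: the average of all $n$ terms is the mean of the averages over the $\binom nm$ subsets of size $m$, and these all have the same law. As $n\to\infty$ with $m$ fixed, the left side tends to $e^{-\E Y_1}$ and the right side to $(\E e^{-Y_1/m})^m$. Since $0\leq m(1-e^{-y/m})\leq y$ for $y\geq0$, dominated convergence gives $m(1-\E e^{-Y_1/m})\to\E Y_1$ as $m\to\infty$. Hence $(\E e^{-Y_1/m})^m\to e^{-\E Y_1}$.
\end{proof}

Fix $p\in(\alpha\beta,\alpha)$. We prove by induction on $l$ that
\begin{gather}
\text{the law of }(f_i^{(l)}(n))_{i\geq1}\text{ converges weakly to }\textstyle\bigotimes_{i\geq1}q^{(l)},\label{H1}\\
\sup_n\E\|f_1^{(l)}(n)\|^p<\infty.\label{H2}
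\end{gather}
The units of the first layer are i.i.d.\ and do not depend on $n$. Their characteristic function is $\exp\{-\sigma_b^\alpha|\one\bt|^\alpha-\sigma_w^\alpha\sum_j|\mathbf{x}_j\bt|^\alpha\}$, which is that of $q^{(1)}$. As $p<\alpha$, both statements hold for $l=1$.

\subsection{Induction step}

Assume \eqref{H1} and \eqref{H2} at layer $l$. With $h$ as in \eqref{cf}, put $Y_{n,j}=h(f_j^{(l)}(n))$. These variables are nonnegative and exchangeable. By \eqref{H1} and the continuity of $h$, they converge jointly in distribution to i.i.d.\ variables with mean $\int h\,\dd q^{(l)}$. By \eqref{H2} they are bounded in $L^{p/(\alpha\beta)}$, and $p/(\alpha\beta)>1$, so their means converge too. By Lemma \ref{squeeze}, the characteristic function \eqref{cf} tends to
\[
\exp\Bigl\{-\int h\,\dd q^{(l)}\Bigr\}=\prod_{i=1}^d\exp\Bigl\{-\int h_{\bt_i}\,\dd q^{(l)}\Bigr\}.
\]
In view of \eqref{limcf}, this proves \eqref{H1} at layer $l+1$.

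Now fix $\bt$ and let $A_n=\frac1n\sum_{j=1}^n h_{\bt}(f_j^{(l)}(n))$. Since $h_{s\bt}=|s|^\alpha h_{\bt}$, formula \eqref{cf} shows that $f_1^{(l+1)}(n)\bt$ has characteristic function $s\mapsto\E e^{-|s|^\alpha A_n}$. It thus has the law of $A_n^{1/\alpha}S$, with $S\sim\St(\alpha,1)$ independent of $A_n$. Jensen's inequality for the concave function $x^{p/\alpha}$ gives
\begin{equation}\label{moment}
\E|f_1^{(l+1)}(n)\bt|^p=\E|S|^p\;\E A_n^{p/\alpha}\leq\E|S|^p\,\Bigl(\E h_{\bt}\bigl(f_1^{(l)}(n)\bigr)\Bigr)^{p/\alpha}.
\end{equation}
We have just seen that the last mean converges, so it is bounded in $n$. Letting $\bt$ run through the coordinate vectors proves \eqref{H2} at layer $l+1$. This completes the induction.

\subsection{The limiting process}

The $r$-th entry of $f_i^{(l)}(\X,n)$ is the value of a single random function on $\R^I$ at the $r$-th column of $\X$. Deleting or permuting columns of $\X$ therefore deletes or permutes entries. These operations are continuous, so the weak limits are consistent in the same way. Kolmogorov's extension theorem gives a SP whose finite-dimensional distributions are the Stable laws $q^{(l)}$, and \eqref{H1} identifies the limit with a sequence of independent copies of it. Theorem \ref{main} is proved. \qed

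\section{Sup-norm convergence rates}\label{sec:rates}

Here $\sigma_w,\sigma_b>0$, and we adopt the assumptions of \citet[Section 3]{FFP}:
\begin{equation}\label{ass}
\phi\text{ is continuous, bounded and strictly monotone;}\qquad \one,\mathbf{x}_1,\dots,\mathbf{x}_I\text{ span }\R^k.
\end{equation}
We look for a distance in which one layer of the NN acts as a Lipschitz map. A \emph{box} is a product of $k$ intervals, bounded or not. For a finite signed measure $\eta$ on $\R^k$, let $\bn{\eta}=\sup_B|\eta(B)|$, the supremum being over boxes. If a map acts monotonically on each coordinate, then preimages of boxes are boxes, so taking the image of $\eta$ does not increase $\bn{\eta}$. This applies to $f\mapsto\phi\circ f$ and to $v\mapsto rv$ for $r\in\R$. We write $\eta_r$ for the image of $\eta$ under the latter map.

Let $M=\sup|\phi|$ and $K=[-M,M]^k$. For a probability measure $\mu$ on $K$, put
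\[
\psi_\mu(\bt)=\sigma_b^\alpha|\one\bt|^\alpha+\sigma_w^\alpha\int|v\bt|^\alpha\mu(\dd v).
\]
Let $P_\mu$ be the Stable law with characteristic function $e^{-\psi_\mu}$. If $\psi_\mu>0$ away from the origin, then $e^{-\psi_\mu}$ is integrable by homogeneity, and $P_\mu$ has a continuous density $g_\mu$.

\begin{lem}\label{lip}
Let $\nu$ be a probability measure on $K$ with $\psi_\nu>0$ away from the origin. There are $\epsilon,C>0$ such that, for every probability measure $\mu$ on $K$ with $\bn{\mu-\nu}\leq\epsilon$, the density $g_\mu$ exists and
\[
\|g_\mu-g_\nu\|_\infty+\bn{P_\mu-P_\nu}\leq C\bn{\mu-\nu}.
\]
\end{lem}

The proof combines three standard devices: the separation of small and large jumps, as in \citet{SSW}, an integration by parts of Koksma--Hlawka type, and Duhamel's formula.

\begin{proof}
Convergence in $\bn{\cdot}$ implies weak convergence, under which $\psi_\mu(\bt)$ is jointly continuous in $(\mu,\bt)$. By compactness of the sphere and homogeneity, there is $\epsilon>0$ such that $\psi_\mu(\bt)\geq\epsilon\|\bt\|^\alpha$ for all $\mu$ in the convex set $U=\{\mu:\bn{\mu-\nu}\leq\epsilon\}$. All constants below are uniform over $U$.

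\emph{Derivatives of the densities.} For a constant $c=c(\alpha)>0$,
\begin{equation}\label{levy}
|x|^\alpha=c\int_0^\infty(2-2\cos rx)\,\frac{\dd r}{r^{1+\alpha}}.
\end{equation}
Insert this in both terms of $\psi_\mu$, and write $\psi_\mu=\psi_\mu^0+\psi_\mu^1$ for the contributions of $r\leq1$ and $r>1$. The function $\psi_\mu^1$ is bounded, and $e^{-\psi_\mu^1}$ is the characteristic function of a compound Poisson law. In particular $\psi_\mu^0(\bt)\geq\epsilon\|\bt\|^\alpha-C$. Differentiation under the integral shows that each partial derivative of $\psi^0_\mu$ of positive order is $O(1+\|\bt\|)$, because $K$ is bounded and $\int_0^1r^{1-\alpha}\dd r<\infty$. Hence the functions $e^{-\psi_\mu^0}$, $\mu\in U$, form a bounded set in the Schwartz space, and so do their inverse Fourier transforms. The density $g_\mu$ is the convolution of such a transform with a probability measure. Each partial derivative of $g_\mu$ is therefore bounded in $L^1$, uniformly over $U$.

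Let $u$ be $g_\mu$ or one of its second derivatives. Then $u(y)=\int_{z\leq y}\partial_1\cdots\partial_ku(z)\,\dd z$, in the coordinatewise order, and Fubini's theorem gives
\[
(u*\eta)(x)=\int\partial_1\cdots\partial_ku(z)\,\eta(\{v:v\leq x-z\})\,\dd z,\qquad
\int_Bu*\eta=\int u(z)\,\eta(B-z)\,\dd z.
\]
In terms of the norm $N(F)=\|F\|_\infty+\sup_B|\int_BF|$, it follows that
\begin{equation}\label{KH}
N(u*\eta)\leq C\bn{\eta}.
\end{equation}

\emph{Second differences.} Let $\Delta=\mu-\nu$. For $s\in[0,1]$ and $r>0$, put $g_s=g_{\nu+s\Delta}$ and
\[
R_{s,r}(x)=\int\bigl[g_s(x+rv)+g_s(x-rv)-2g_s(x)\bigr]\Delta(\dd v).
\]
The equality $\Delta(K)=0$ and Taylor's formula give, respectively,
\begin{equation}\label{two}
R_{s,r}=g_s*(\Delta_r+\Delta_{-r})
=r^2\sum_{i,j=1}^k\int_{-1}^1(1-|\theta|)\,(\partial_i\partial_jg_s)*(v_iv_j\Delta)_{\theta r}\,\dd\theta .
\end{equation}
On $K$ we have $v_i=-M+\int_{-M}^M1_{\{v_i>y\}}\dd y$, so multiplying a measure on $K$ by $v_i$ multiplies its norm $\bn{\cdot}$ by at most $3M$. Applying \eqref{KH} to both expressions in \eqref{two}, we obtain
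\begin{equation}\label{Rbound}
N(R_{s,r})\leq C\min(1,r^2)\bn{\Delta}.
\end{equation}
The same two expressions give $\|R_{s,r}\|_{L^1}\leq C\min(1,r^2)$.

\emph{Interpolation.} We have
\begin{equation}\label{duh}
g_\mu-g_\nu=c\,\sigma_w^\alpha\int_0^1\!\!\int_0^\infty R_{s,r}\,\frac{\dd r}{r^{1+\alpha}}\,\dd s.
\end{equation}
Indeed, the integral converges uniformly and in $L^1$, and by \eqref{levy} the right side has Fourier transform
\[
\int_0^1(\psi_\nu-\psi_\mu)\,e^{-\psi_\nu-s(\psi_\mu-\psi_\nu)}\,\dd s=e^{-\psi_\mu}-e^{-\psi_\nu}.
\]
Now \eqref{Rbound} and \eqref{duh} yield $N(g_\mu-g_\nu)\leq C\bn{\Delta}$, which is the assertion.
\end{proof}

\subsection{The ``joint growth'' setting}

Let $p_n^{(l)}$ be the conditional law of $f_i^{(l)}(n)$ given the weights and biases of the first $l-1$ layers, so that $p_n^{(1)}=q^{(1)}$.

\begin{theorem}[The ``joint growth'' setting]\label{rate}
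Assume \eqref{ass}, and let $2\leq l\leq D$. Then $q^{(l)}$ has a continuous density $g^{(l)}$. With probability tending to one, $p_n^{(l)}$ has a continuous density $g^{(l)}(n)$, and
\[
\|g^{(l)}(n)-g^{(l)}\|_\infty=O_P(n^{-1/2}).
\]
\end{theorem}

We use the inequality of \citet{KW}; see also \citet{Kie}. It states that there are $c_1,c_2>0$, depending only on $k$, such that the empirical distribution function $F_n$ of $n$ i.i.d.\ vectors in $\R^k$ with any distribution function $F$ satisfies $\mathbb P(\sqrt n\,\|F_n-F\|_\infty>y)\leq c_1e^{-c_2y^2}$ for all $y>0$. By inclusion--exclusion and passage to one-sided limits, the distance $\bn{\cdot}$ between the two measures is at most $2^k\|F_n-F\|_\infty$.

\begin{proof}
Let $\hat p_n^{(l)}$ be the empirical measure of $f_1^{(l)}(n),\dots,f_n^{(l)}(n)$. Let $\mu_n^{(l)}$ and $\nu^{(l)}$ be the images of $\hat p_n^{(l)}$ and $q^{(l)}$ under $f\mapsto\phi\circ f$. By \eqref{limcf} and the conditioning that gave \eqref{cf},
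\[
q^{(l+1)}=P_{\nu^{(l)}},\qquad p_n^{(l+1)}=P_{\mu_n^{(l)}}.
\]

We first check that Lemma \ref{lip} applies to each $\nu^{(l)}$. By the spanning assumption, the exponent of $q^{(1)}$ vanishes only at the origin, so $q^{(1)}$ has a density. Suppose that $q^{(l)}$ has a density, and let $\bt$ have an entry $t_r\neq0$. Then $(\phi\circ f)\bt$ is strictly monotone in the $r$-th entry of $f$, so its zero set is Lebesgue null by Fubini's theorem. Hence $\psi_{\nu^{(l)}}(\bt)>0$, and $q^{(l+1)}$ has a density in turn.

Now suppose that $\bn{p_n^{(l)}-q^{(l)}}=O_P(n^{-1/2})$, which is trivial for $l=1$. The units of layer $l$ are conditionally i.i.d.\ with law $p_n^{(l)}$. The monotonicity of $\phi$ and the Kiefer--Wolfowitz inequality, applied conditionally, give
\begin{equation}\label{step}
\bn{\mu_n^{(l)}-\nu^{(l)}}\leq\bn{\hat p_n^{(l)}-p_n^{(l)}}+\bn{p_n^{(l)}-q^{(l)}}=O_P(n^{-1/2}).
\end{equation}
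So Lemma \ref{lip} applies with probability tending to one. It yields both the theorem and the induction hypothesis at layer $l+1$.
\end{proof}

Theorem \ref{rate} contains Theorem 11 of \citet{FFP}, which gives $o_P(n^{-\delta})$ for $\delta<\frac12(1+2k/\alpha)^{-(l-2)}$.

\subsection{The ``sequential growth'' setting}

In this setting layer $l+1$ is fed by $n$ independent vectors with law $q^{(l)}$. Then \eqref{step} holds with $q^{(l)}$ in place of $p_n^{(l)}$, and Lemma \ref{lip} again gives $O_P(n^{-1/2})$. This contains Theorem 12 of \citet{FFP}, which gives $o_P(n^{-\delta})$ for $\delta<1/2$. The gap between their two exponents thus comes from the method of proof.

\section{Discussion}\label{sec:disc}

\subsection{Unequal widths and Gaussian weights}

The outer terms of \eqref{sandwich} do not involve the number of summands in the middle term. Section \ref{sec:proof} therefore applies without change when each layer has its own width, with the matching normalization, and the widths tend to infinity at arbitrary relative speeds, as in \citet{Jung}.

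The argument also covers $\alpha=2$, with any $\beta>0$. One requires \eqref{H2} for every $p\geq2$, and replaces the inequality in \eqref{moment} by the convexity bound $\E A_n^{p/2}\leq\E[h_{\bt}(f_1^{(l)}(n))^{p/2}]$. This gives the Gaussian limit of \citet{Mat} for continuous activation functions of polynomial growth, which is the form stated by \citet{Bra}.

\subsection{Limits of the method}

Identity \eqref{cf} needs exactly Stable weights, so we do not recover the universality theorem of \citet{Jung}. The original proof of Theorem \ref{main} passes through almost sure convergence of the conditional laws $p_n^{(l)}$. That assertion is not part of the theorem, and it is neither used nor claimed here. Finally, Theorem \ref{rate} is an upper bound at fixed depth. Its constants depend on $l$ and $\X$, and we have not proved a matching lower bound.

\end{document}
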